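# A Discrepancy Approach for the Data Harvesting Problem with Arbitrarily Many Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data harvesting problem, $N$ mobile agents in a square collect data from $M$ targets at distance-dependent rates and carry them to a base. We reduce trajectory planning to a static convex problem, at a cost per target that does not depend on $M$. The reduction covers one agent with arbitrary nonincreasing rate profiles, and $N$ identical agents whose profiles have derivatives of uniformly bounded variation. Target ranges may overlap freely. For every rate vector in the capacity region and every $\theta<1$, one periodic trajectory serves each target as well as a private link with $\theta$ times its rate, up to an additive backlog $O(1/(1-\theta))$, for all arrival processes. For constant, comparable demands at load $\rho$, a linear profile and fixed geometric ratios, the minimum mean delay of one agent or an uncrowded team is $\Theta(1/(1-\rho))$ uniformly in $M$. For one agent, constant demands and a remote base, we determine it up to a factor $1+o(1)$. The main tool is a path that tracks an arbitrary planar measure with bounded error on all discs and all time intervals. The uniform backlog bound fails for six dissimilar agents with steep profiles.

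## I. Introduction

Mobile agents can empty the buffers of a sensor network that cannot be connected by radio alone. Khazaeni and Cassandras [1], [2] posed this task as an optimal control problem in the plane. An agent collects from every target in range at a rate that decays with distance. A target talks to one agent at a time, and the data must reach a base with the least expected delay. They optimize elliptical and Fourier trajectories by stochastic gradient descent, which yields local optima. This leaves open which arrival rates can be sustained, how small the delay can be, and whether performance must deteriorate as the number $M$ of targets grows.

Stability was characterized for one agent without a base by Le Ny et al. [3], and for agents on prescribed paths by Smith, Schwager and Rus [4]. Such conditions require the agents to divide their time among positions according to a suitable measure. That measure can be supported on $O(M)$ points, and cycling through them stabilizes the queues. At load $\rho$, however, this only guarantees a backlog proportional to the tour length divided by $1-\rho$. The tour length can grow like $\sqrt M$ for one agent and like $M^{1-1/(2N)}$ for $N$ agents.

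Delay of order $1/(1-\rho)$ is known for a collector that serves randomly placed messages one at a time within a fixed radius [5], [6]. There, capacity is a single workload constraint. In data harvesting each position serves many targets at once, and all $M$ constraints may be tight.

In this paper we remove the dependence on $M$, for one agent with arbitrary profiles and for identical agents with regular profiles. We construct a trajectory that keeps every target's service close to its prescribed share at all times. It satisfies a pathwise backlog bound of the kind known for fair queueing [7], [8]. As a consequence, a convex program solves the open-loop problem globally, up to an explicit additive term. For constant arrival rates we also prove a lower bound against all policies. It is asymptotically exact for one agent with a remote base.

The construction rests on a theorem in discrepancy theory. Grepstad and Larcher [9, Cor. 1.9] showed that almost every linear flow on the two-dimensional torus tracks Lebesgue measure with bounded error on discs; see also Drmota [10]. We obtain bounded error for every measure on a square, with an absolute constant. Approximation of general measures by curves over a fixed horizon is studied in [11], [12]. For one agent and a fixed Lipschitz profile, one fine sweep of that kind already gives the order $1/(1-\rho)$, with a constant that depends on the profile. That argument gives neither uniformity over profiles nor the same order for teams. Our proof combines space-filling tours [13], repeated halving [14], paths of low crossing number [15], and vector balancing through factorization norms [16]–[18].

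Section II formulates the problem. Section III gives the convex relaxation and the lower bounds, and Section IV gives the trajectories and their guarantees. Section V treats two examples and Section VI concludes. The longer proofs are in the Appendices.

## II. Problem Formulation

There are $N$ identical agents with positions $s_j(t)\in S=[0,L]^2$ and speed at most 1. The time needed to pass between two team configurations is $\|\mathbf s-\mathbf s'\|=\max_j|s_j-s_j'|$.

Target $i$ is located at $w_i\in S$, and its range is the closed disc of radius $r_i$ around $w_i$. Its normalized collection rate is $P_i(s)=p_i(|s-w_i|)$. The base has a location $w_B\in S$, a radius $r_B$ and a rate $P_B$ of the same form. Following [1], we make three assumptions.

**(A1)** Each profile is continuous and nonincreasing, equals 1 at distance 0, and vanishes beyond its range.

**(A2)** The gap $g=\min_i(|w_i-w_B|-r_i-r_B)$ is positive.

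**(A3)** At most one agent is connected to a given target at any time.

A connected agent $j$ collects from target $i$ at any rate up to $\mu_iP_i(s_j)$. It delivers these data at any rate up to $\beta_iP_B(s_j)$. Different targets are served in parallel. In [1] a connected agent always uses the full rate; we use lower rates only to share a target's data evenly among several agents.

Let $A_i(t)$ be the amount of data generated at target $i$ by time $t$. It is nondecreasing and right-continuous, with $A_i(0)=0$. Let $X_i$, $Z_{ij}$ and $Y_i$ be the amounts at the target, on agent $j$, and at the base. The backlog of target $i$ is
$$Q_i(t)=X_i(t)+\sum_jZ_{ij}(t)=A_i(t)-Y_i(t).$$
A policy chooses the trajectories, including their starting points, and the transfers. For weights $q_i>0$, its cost is
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\sum_iq_iE[Q_i(t)]\,dt .$$

The queue cost in [1] is $\alpha X_i-(1-\alpha)Y_i$. After adding the uncontrolled term $(1-\alpha)A_i$, it lies between $(1-\alpha)Q_i$ and $Q_i$. We omit the auxiliary idling and terminal penalties of [1].

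We write $\sigma_i>0$ for the mean arrival rates. Suppose that $A_i(t)=\sigma_it$ and $q_i=1$. Then $D=J/\sum_i\sigma_i$ is the mean delay from generation to delivery, and $D^*$ denotes its infimum over all deterministic policies.

The upper bounds need one of two hypotheses.

**(H1)** $N=1$.

**(H2)** Each $p_i$ is absolutely continuous, and $p_i'$ has total variation at most $\Lambda$ on $(0,\infty)$.

The linear profiles $p_i(z)=(1-z/r_i)_+$ used in [1] satisfy (H2) with $\Lambda=1/\min_ir_i$.

Throughout, $C$ and $c$ are positive absolute constants, and $C_N$ is a constant bounded by a polynomial in $N$. Their values may change from line to line.

## III. Convex Relaxation and Lower Bounds

Write $m(f)=\int f\,dm$, and put
$$F_i(\mathbf s)=\max_jP_i(s_j),\qquad G(\mathbf s)=\sum_jP_B(s_j).$$
The *capacity region* $\mathcal R$ is the set of $R\ge0$ for which some probability measure $m$ on $S^N$ satisfies
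$$R_i\le\mu_i\,m(F_i),\qquad R_i\le\beta_i\,m(G),\qquad i=1,\dots,M. \tag{1}$$
This set is compact and convex. By Carathéodory's theorem, $m$ may be taken to have at most $M+2$ atoms.

The *load* $\rho$ is the least number with $\sigma\in\rho\mathcal R$. Equivalently, it is the least mass of a nonnegative measure satisfying (1) with $R=\sigma$. Let $\rho_1$ be the load of the same instance for one agent. Summing the marginals of a feasible measure shows that $\rho_1\le N\rho$.

The occupation measure of any policy on $[0,T]$ satisfies (1) with $R=Y(T)$. Hence $\min_iY_i(T)/\sigma_i\le T/\rho$, and no policy keeps up with the arrivals if $\rho>1$.

A private link of rate $R$ from target $i$ to the base would have backlog
$$W_i(t;R)=\sup_{0\le u\le t}\,[A_i(t)-A_i(t-u)-Ru].$$
If $A_i$ has stationary increments, $E[W_i(t;R)]$ increases with $t$ to a limit $\bar W_i(R)$, which is convex in $R$. We obtain the convex program
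$$V(\theta)=\inf\Big\{\sum_iq_i\bar W_i(R_i):R\in\theta\mathcal R\Big\}. \tag{2}$$
We call a policy *open-loop* if its trajectories are fixed in advance, as the parametric trajectories of [1] are.

**Proposition 1.** *If the arrivals have stationary increments with finite means, every open-loop policy has $J\ge V(1)$.*

The next bound accounts for the trips to the base. Let
$$b=\frac{\sum_i\sigma_i^2/\beta_i}{\sum_i\sigma_i}.$$

**Proposition 2.** *For constant arrival rates and $\rho<1$,*
$$D^*\ge g+\frac{(1+b/N)\,g}{N-\rho_1}.$$

*Proofs:* See Appendix III.

## IV. Agent Trajectory Construction and Optimization

### A. Tracking a measure

We first construct an auxiliary path that is allowed to jump. Its variation $\operatorname{Var}(x;I)$ on an interval $I$ includes the lengths of the jumps.

**Theorem 1.** *Let $\mathcal F$ be one of the following families.*

*(a) For $N=1$, the indicators of closed discs.*

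*(b) For any $N$, the cones*
$$f_{w,r}(\mathbf s)=\frac1{2L}\Big(r-\min_j|w-s_j|\Big)_+,\qquad w\in S,\ 0\le r\le2L .$$

*For every Borel probability measure $m$ on $S^N$ there is a path $x:[0,\infty)\to S^N$ such that, for all bounded intervals $I$ and all $f\in\mathcal F$,*
$$\operatorname{Var}(x;I)\le C_NL(|I|+1), \tag{3}$$
$$\Big|\int_If(x(t))\,dt-|I|\,m(f)\Big|\le C_N. \tag{4}$$
*If $m$ has at most $A$ atoms, $x$ can be taken periodic and piecewise constant, with values in the support of $m$ and at most $8A$ pieces per period. The period is an integer at most $8A$ that depends only on $A$ and $N$.*

*Proof:* See Appendix I.

The idea is easiest to see in case (a). We divide $m$ into $2^k$ cells of diameter $O(L2^{-k/2})$ and visit each cell for a time $a_k$. Passing to the next level adds $O(L2^{-k/2}/a_k)$ to the distance covered per unit time. With a good choice of order, it adds about $a_k2^{k/4}$ to the error in (4). Both series converge for $a_k\approx2^{-k/3}$.

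### B. The backlog bound

We obtain agent trajectories by slowing the auxiliary path down and flying its jumps at full speed.

**Theorem 2.** *Assume (H1) or (H2). Let $R\in\mathcal R$ and $0<\theta<1$. There is a policy with periodic, polygonal, open-loop trajectories and $O(N^2M)$ stops per period such that, for every arrival path, every $i$ and every $t$,*
$$Q_i(t)\le W_i(t;\theta R_i)+K\mu_iL\,\frac{\theta}{1-\theta}. \tag{5}$$
*Here $K$ is an absolute constant under (H1), and $K=C_N\Lambda L$ under (H2).*

*Proof:* See Appendix II.

The additive term in (5) does not depend on the number of targets, their positions or the overlap of their ranges. For one agent, it does not depend on the profiles or the radii either. The same trajectory works for all arrival paths, which enter the bound only through $W_i$. Taking $R=\sigma/\rho$ and $\theta=\rho$ shows that all constant demands with $\rho<1$ can be sustained.

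### C. Optimization

**Corollary 1.** *Assume (H1) or (H2), and let the arrivals have stationary increments with finite means. The optimal open-loop cost satisfies*
$$V(1)\le J^*_{\rm ol}\le\inf_{0<\theta<1}\Big[V(\theta)+\frac{KL\theta}{1-\theta}\sum_iq_i\mu_i\Big].$$
*For compound Poisson arrivals with finite variances and $\rho<1$,*
$$\sqrt{V(1)}\le\sqrt{J^*_{\rm ol}}\le\sqrt{V(1)}+\Big(\frac{KL}{1-\rho}\sum_iq_i\mu_i\Big)^{1/2}.$$

*Proof:* The first claim combines Proposition 1 and Theorem 2.

In the compound Poisson case, $\bar W_i(R)=v_i/(2(R-\sigma_i))$ for $R>\sigma_i$, where $v_i$ is the variance of $A_i(1)$. If $R\in\mathcal R$ and $0<\lambda<1$, then $\sigma+\lambda(R-\sigma)\in\theta\mathcal R$ for $\theta=\rho+\lambda(1-\rho)$. Thus $V(\theta)\le V(1)/\lambda$ and $1-\theta=(1-\lambda)(1-\rho)$. Optimizing over $\lambda$ gives the second claim. ∎

For constant rates we can compare with all policies. Define
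$$\chi=\rho\,\frac{\sum_i\mu_i}{\sum_i\sigma_i}.$$
We have $\chi\ge1$, because $\sigma_i\le\rho\mu_i$. Scaling all demands leaves $\chi$ unchanged. Section V gives conditions under which it is bounded independently of $M$.

**Theorem 3.** *Let the arrival rates be constant, with $\rho<1$.*

*(i) Under (H1) or (H2), $D^*\le K\chi L/(1-\rho)$.*

*(ii) Let $N=1$. Suppose that all target ranges lie in a square of side $\ell\ge r_B$, and that $g\ge\chi\ell$. Then*
$$1\le\frac{D^*}{g+(1+b)g/(1-\rho)}\le1+C\sqrt{\chi\ell/g}.$$

*Proof:* Part (i) is (5) with $R=\sigma/\rho$ and $\theta=\rho$. For part (ii), see Appendix II.

Part (ii) solves the one-agent problem asymptotically as $g/(\chi\ell)\to\infty$, uniformly in $M$ and $\rho$. Apart from $g$, the positions and profiles of the targets enter the answer only through $\rho$, which is the value of a linear program.

## V. Examples

### A. The linear profile

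**Corollary 2.** *Let all targets have the profile $(1-z/r)_+$ and constant rates, with $\rho<1$ and $\beta_i\ge\mu_i$. Suppose that the ratios $\sigma_i/\mu_i$ lie within a factor $\kappa$ of each other. Suppose also that $N=1$, or that the team is uncrowded in the sense that more than $162\kappa N$ target ranges are pairwise disjoint. Then, for every $M$,*
$$\frac{g}{N(1-\rho)}\le D^*\le C_N\,\kappa\Big(\frac Lr\Big)^3\frac{L}{1-\rho}.$$

*Proof:* Let $u=\max_i\sigma_i/\mu_i$. An atom of mass $2u$ meets the collection demand of every target within distance $r/2$. Mass $u$ at $w_B$ meets all delivery demands. Hence $\rho\le Cu(L/r)^2$ and $\chi\le C\kappa(L/r)^2$. Theorem 3(i) gives the upper bound.

By Proposition 2, it remains to show that $\rho_1=N\rho$ for an uncrowded team. Take a finitely supported optimal one-agent measure. Outside the base range, it gives mass at most $162u$ to any disc of radius $2r$. Otherwise we could replace that mass by a $9\times9$ grid of atoms of mass $2u$, which serves all targets within $3r$ of the center. The disjoint ranges force $\rho_1>162Nu$.

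Round the measure up to $n$ small equal atoms, with $N\mid n$ and total mass $\rho_1+o(1)$. Join two atoms if some target range contains both. For large $n$, all degrees are less than $n/N$. The Hajnal–Szemerédi theorem [19] states that such a graph can be partitioned into independent sets of size $N$. On each of these configurations $F_i=\sum_jP_i(s_j)$. They therefore form a feasible $N$-agent measure of mass $\rho_1/N+o(1)$. ∎

### B. Dissimilar agents with steep profiles

The model of [1] also lets rates and ranges depend on the agent. At that level of generality, even the collection queues admit no uniform bound of order $1/(1-\rho)$.

**Proposition 3.** *Consider six agents in a fixed square, with agent-dependent peak rates $\mu_{ij}\in\{0,1\}$ and agent-dependent profiles satisfying (A1). Ignore delivery, and define $\rho$ by the collection constraints alone. For every $K$ there is an instance with constant rates and $\rho<1$ in which every policy has*
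$$\sup_{i,t}X_i(t)\ge K/(1-\rho).$$

*Proof:* See Appendix IV.

## VI. Conclusions

For one agent, and for identical agents with regular profiles, any static division of time among configurations can be realized at a fraction $\theta<1$ of its rates. The extra backlog per target is $O(1/(1-\theta))$, however many targets there are. This gives a global guarantee for open-loop data harvesting. For constant demands, it gives the order of the minimum delay under the conditions of Corollary 2, and its leading term for one agent with a remote base.

The constants have not been optimized. Finding the measure in (1) still requires optimization over $S^N$, which is costly for large teams. We do not know whether (5) holds with $K$ depending only on $N$ for identical agents with arbitrary profiles.

## Appendix I. Proof of Theorem 1

### A. Factorization bounds

For a matrix $B$, let $\gamma_2(B)$ be the least $\gamma$ for which $B_{fs}=\langle u_f,v_s\rangle$ with Euclidean norms $|u_f|\le\gamma$ and $|v_s|\le1$. We use the following standard properties [16].

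- It is a norm, and it is submultiplicative under entrywise products.
- It does not increase when rows are repeated or columns are multiplied by numbers in $[-1,1]$.
- Stacking $q$ matrices, each with $\gamma_2\le\gamma$, gives $\gamma_2\le\sqrt q\,\gamma$.
- A matrix with $\nu$ columns and entries bounded by $\eta$ has $\gamma_2\le\eta\sqrt\nu$.

By Banaszczyk's theorem [17], in the form [18, Cor. 1.5], a matrix $B$ with $q$ rows admits a vector $\zeta$ of signs with
$$\|B\zeta\|_\infty\le C\gamma_2(B)\sqrt{\log 2q}. \tag{6}$$

Each index in $\{1,\dots,2^k\}$ lies in $k+1$ dyadic intervals. Each prefix is a disjoint union of at most $k+1$ of them. Hence any *threshold matrix* $(\mathbf 1[\xi_s\le r])_{r,s}$ with $2^k$ columns has $\gamma_2\le k+1$.

We adjoin the constant function 1 to $\mathcal F$.

**Lemma 1.** *For any $2^k$ points $y_s\in S^N$ and any finite subfamily of $\mathcal F$, the matrix $(f(y_s))$ has $\gamma_2\le\Gamma_k$. Here $\Gamma_k=C2^{k/4}(k+1)$ in case (a), and $\Gamma_k=C(k+1)^2$ in case (b).*

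*Proof:* The constant row adds at most 1, so we may ignore it.

(a) Any $\nu$ points in the plane can be ordered so that each disc separates $O(\sqrt\nu)$ consecutive pairs ([15]; [14, Ch. 5]). In this order each disc is a disjoint union of $O(2^{k/2}(k+1))$ dyadic intervals. Each point lies in $k+1$ dyadic intervals. This gives the required factorization.

(b) For real $\xi,\xi'$,
$$(r-\xi)_+-(r-\xi')_+=(\xi'-\xi)\int_0^1\mathbf 1[\xi+u(\xi'-\xi)\le r]\,du .$$
Fix $w,w'$ and let $r$ index the rows. The identity writes the matrix of $f_{w,r}-f_{w',r}$ as an average of threshold matrices, with columns scaled by at most $|w-w'|/(2L)$. Its $\gamma_2$ is therefore at most $(k+1)|w-w'|/(2L)$. Taking $\xi'=2L$ shows in the same way that, for fixed $w$, the matrix of $f_{w,r}$ has $\gamma_2\le k+1$.

Let $w^{(l)}$ be the center of a dyadic square of side $L2^{-l}$ containing $w$, with these squares nested. Write
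$$f_{w,r}=f_{w^{(0)},r}+\sum_{l=1}^k\big(f_{w^{(l)},r}-f_{w^{(l-1)},r}\big)+\big(f_{w,r}-f_{w^{(k)},r}\big).$$
The first term contributes at most $k+1$. The $l$th difference is a stack of at most $4^l$ blocks, each with $\gamma_2\le(k+1)2^{-l}$, so it also contributes at most $k+1$. The last term has entries bounded by $2^{-k}$ and contributes at most 1. ∎

### B. Cells

Suppose first that $m$ has at most $A$ atoms. Put $d=2N$, and let $n=2^{k_*}$ be the least power of two with $n\ge4A$. The Hilbert curve is a surjection $H:[0,1]\to S^N$ with
$$\|H(u)-H(u')\|\le6L|u-u'|^{1/d}.$$

Replace an atom of mass $\pi$ by $\lceil\pi n/4\rceil$ *items* at the same location, with equal weights summing to $\pi n/4$. This creates at most $n/4+A\le n/2$ items. Assign to each a preimage of its location under $H$.

Add items of weight zero with parameters $2/n,4/n,\dots,1$. Then add further items of weight zero until there are $n$ in all. The locations $y_v$ and weights $\omega_v\in[0,1]$ satisfy
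$$\frac1n\sum_v\omega_v\delta_{y_v}=\frac m4 .$$

Sort the items by parameter. For $0\le k\le k_*$, cut the list into $2^k$ consecutive *cells* of equal size. A cell contains all the added grid items strictly inside its parameter interval. That interval therefore has length at most $2(n2^{-k}+1)/n\le4\cdot2^{-k}$. Hence every level-$k$ cell has
$$\text{diameter}\le12L2^{-k/d}. \tag{7}$$

For a cell $U$, let $\varphi_f(U)$ be the average of $\omega_vf(y_v)$ over its items. If $U$ has halves $U^+$ and $U^-$, put
$$c_U(f)=\tfrac12\big(\varphi_f(U^+)-\varphi_f(U^-)\big),$$
so that $\varphi_f(U^\pm)=\varphi_f(U)\pm c_U(f)$.

**Lemma 2.** *Let $k<k_*$. For any ordering $U_1,\dots,U_{2^k}$ of the level-$k$ cells, there are signs $\zeta_s$ such that*
$$\sup_{f\in\mathcal F}\max_t\Big|\sum_{s\le t}\zeta_sc_{U_s}(f)\Big|\le\Delta_k:=C\Gamma_k(k+1)^{3/2}.$$

*Proof:* The family $\mathcal F$ has a $2^{-k}$-net $\mathcal F_k$ of size at most $C8^k$ for the distance $\frac1n\sum_v|f(y_v)-f'(y_v)|$. For cones, use a grid in $(w,r)$. For discs, this is Haussler's bound [20]: a class of VC dimension 3 has $L^1$ $\eta$-nets of size $O(\eta^{-3})$ under every probability measure. Replacing $f$ by a nearest element $f'$ of the net changes each prefix sum by at most
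$$\sum_s|c_{U_s}(f)-c_{U_s}(f')|\le\frac{2^k}{n}\sum_v|f(y_v)-f'(y_v)|\le1 .$$

Choose one item $v_s$ uniformly from each $U_s^+$. The matrix $(\varphi_f(U_s^+))$, with $f\in\mathcal F_k$, is the expectation of $(\omega_{v_s}f(y_{v_s}))$. By Lemma 1 and convexity, its $\gamma_2$ is at most $\Gamma_k$. The same holds for the halves $U_s^-$, and hence for $(c_{U_s}(f))$.

Now form the matrix with rows $(f,t)$ and entries $c_{U_s}(f)\mathbf 1[s\le t]$. It has at most $C16^k$ rows and $\gamma_2\le(k+1)\Gamma_k$. Apply (6). ∎

### C. The schedule

Let $a_k=2^{-\lfloor k/(d+1)\rfloor}$. A level-$k$ schedule has period $2^ka_k$ and gives each level-$k$ cell one half-open slot of length $a_k$ per period. Level 0 has a single cell. We pass from level $k$ to level $k+1$ in one of two ways.

- If $a_{k+1}=a_k/2$, divide the slot of each cell between its two halves.
- If $a_{k+1}=a_k$, apply Lemma 2 to the cells in their scheduled order and take two consecutive periods. Replace $U_s$ by $U_s^{\zeta_s}$ in the first period and by $U_s^{-\zeta_s}$ in the second.

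Fix $f\in\mathcal F$. Let $\phi_k(u)$ be the value of $\varphi_f$ on the level-$k$ cell scheduled at time $u$, and put $E_k(u)=\int_0^u(\phi_{k+1}-\phi_k)$.

In a step of the first kind, $E_k$ vanishes at the ends of the old slots, so $|E_k|\le a_k$. In a step of the second kind, $E_k$ is periodic and is linear on slots. At the end of a slot it equals $a_k$ times a prefix sum, or $a_k$ times a difference of two prefix sums. Thus $|E_k|\le2a_k\Delta_k$.

Since $\phi_0=m(f)/4$, we obtain
$$\Big|\int_0^u\phi_{k_*}-\frac u4\,m(f)\Big|\le\sum_{k\ge0}a_k(1+2\Delta_k)\le C_N. \tag{8}$$
The terms of the series are $O(2^{-k/12}(k+1)^{5/2})$ in case (a), and $O(2^{-k/(2N+1)}(k+1)^{7/2})$ in case (b).

Next choose a representative item in each cell. Let $x_k(u)$ be the location of the representative scheduled at time $u$. By (7), $\|x_{k+1}(u)-x_k(u)\|\le12L2^{-k/d}$. An interval $I$ contains at most $|I|/a_{k+1}+1$ slot boundaries of level $k+1$. Therefore
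$$\operatorname{Var}(x_{k_*};I)\le\sum_{k\ge0}24L2^{-k/d}\Big(\frac{|I|}{a_{k+1}}+1\Big)\le Cd^2L(|I|+1). \tag{9}$$

At level $k_*$ the cells are single items. Define $x$ by changing the duration of item $v$ from $a_{k_*}$ to $4\omega_va_{k_*}$. This deletes the items of weight zero and preserves the integer period $na_{k_*}$.

Let $t(u)$ be the new time corresponding to $u$. Then
$$\int_0^{t(u)}f(x)=4\int_0^u\phi_{k_*}.$$
Inequality (8) with $f=1$ gives $|t(u)-u|\le C_N$. Inequality (8) for general $f$ then gives (4). Deleting points does not increase variation, so (9) gives (3).

Finally, approximate a general $m$ weakly by finitely supported measures. By (3) and Helly's selection theorem, a subsequence of their paths converges pointwise. The limit satisfies (3). It also satisfies (4) for cones and for continuous averages of disc indicators. The indicator of a closed disc of radius $r$ is the pointwise limit of such averages over radii in $[r,r+\eta]$, as $\eta\downarrow0$. Dominated convergence completes the proof. ∎

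## Appendix II. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Under (H1), $F_i=\int_0^1\mathbf 1[P_i\ge y]\,dy$ is an average of disc indicators. Under (H2), we have $p_i(z)=\int(r-z)_+\,dp_i'(r)$, and $r_i<2L$ by (A2). Thus $F_i$ is a signed mixture of cones of total weight at most $2\Lambda L$.

Hence (4) holds for $F_i$ with a constant $K_0$. It is absolute under (H1) and equals $C_N\Lambda L$ under (H2). In the latter case $\Lambda\ge1/r_i$, so $\Lambda L\ge1/2$.

Choose $m$ satisfying (1) with at most $M+2$ atoms. In each atom, move every agent that lies in the base range to $w_B$. By (A2) this preserves (1), and $G$ now takes values in $\{0,\dots,N\}$ on the support. Write $m=\sum_l\pi_lm_l$, where $m_l$ is a probability measure on $\{G=l\}$ and terms with $\pi_l=0$ are omitted. Let $x_l$ be the path of Theorem 1 for $m_l$, with $A=M+2$.

Divide time into rounds of length $\tau$. Round $k$ contains one *pass* for each $l$ and each of the $N$ cyclic relabelings of the agents. In a pass, the team visits in order the configurations taken by $x_l$ on $[k,k+1)$. It rests in each for $\theta\tau\pi_l/N$ times that configuration's duration in $x_l$.

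The rests in a round total $\theta\tau$. By (3), all moves within and between its passes take at most $C_NL$. Set $\tau=C_NL/(1-\theta)$ with this constant, and let the team wait for any time left in the round. Start the team in the last configuration of a period. The trajectory is then periodic, with $O(N^2M)$ stops per period.

During a rest, connect each target to a nearest agent, breaking ties before relabeling. Each agent plays each role once per value of $l$. So over $q$ consecutive rounds, each agent is offered a collection amount from target $i$ of at least
$$\frac{\theta\tau\mu_i}{N}\big(q\,m(F_i)-K_0\big)\ge\frac{\theta\tau}{N}(qR_i-K_0\mu_i).$$
It is offered a delivery amount of at least $\theta\tau q\beta_im(G)/N\ge\theta\tau qR_i/N$.

An interval $[s,t]$ contains at least $(t-s)/\tau-2$ whole rounds, and $R_i\le\mu_i$. The offered amounts $O_1(s,t)$ for collection and $O_2(s,t)$ for delivery are therefore both at least
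$$\frac1N\big(\theta R_i(t-s)-e_i\big),\qquad e_i=(K_0+2)\mu_i\theta\tau .$$

Assign the stream $A_i/N$ to each agent. The agent collects and delivers its own stream as fast as these offers permit. Applying the reflection formula to the two queues in series, the amount it has delivered by time $t$ is
$$\inf_{0\le s\le u\le t}\Big[\frac{A_i(s)}N+O_1(s,u)+O_2(u,t)\Big]\ge\frac{A_i(t)-W_i(t;\theta R_i)-2e_i}N .$$
Summing over the agents gives (5). ∎

### B. Proof of Theorem 3(ii)

The lower bound is Proposition 2.

By (A2), $\rho=\rho_F+\rho_B$. Here $\rho_B=\max_i\sigma_i/\beta_i$, and $\rho_F$ is the least mass meeting the collection constraints. Take a finitely supported probability measure $m$ on the target ranges with $\rho_F\mu_im(P_i)\ge\sigma_i$ for all $i$. Let $x$ be its path from Theorem 1(a), applied in the square of side $\ell$. Every point of that square is within $g'=g+3\ell$ of $w_B$.

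Fix an integer $h\ge1$. The agent repeats a cycle of length $\tau$. It takes time $g'$ to reach $w_B$, rests there for $\rho_B\tau$, takes time $g'$ to return, and then performs $h$ passes. Each pass follows the next unit interval of $x$, with total rest $\rho_F\tau/h$ and a travel allowance $C\ell$. Thus
$$\tau=\frac{2g'+C\ell h}{1-\rho}.$$

The passes are at the end of the cycle, and each lasts at most $\tau/h$. Hence $[s,k\tau]$ contains at least $(k\tau-s)h/\tau-1$ whole passes. By (4), the collection offered to target $i$ in this interval is at least $\sigma_i(k\tau-s)-e_i$, where now $e_i=C\mu_i\rho\tau/h$. It follows that $X_i(k\tau)\le e_i$.

A rest at the base can deliver at least $\sigma_i\tau$ of the data of target $i$. Induction on $k\ge1$ gives, for $k\tau+g'\le t\le(k+1)\tau+g'$,
$$Y_i(t)\ge\min\{\sigma_ik\tau,\ \sigma_i(k-1)\tau+\beta_i(t-k\tau-g')\}-e_i .$$
Averaging $\sigma_it-Y_i(t)$ and summing over $i$, we obtain
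$$D\le g'+\frac{(1+b)\tau}{2}+\frac{C\chi\tau}{h}.$$

Let $\eta=\sqrt{\chi\ell/g}\le1$ and $h=\lceil\chi/\eta\rceil$. Then $\chi/h\le\eta$, $\ell h/g\le2\eta$ and $g'\le(1+3\eta)g$. Substitution proves the claim. ∎

## Appendix III. Lower Bounds

### A. Proof of Proposition 1

We use the classical convexity argument in favor of constant service. Choose horizons $T\to\infty$ along which the normalized occupation measures converge weakly to some $m$. Fix $i$ and $U>0$. For continuous $\psi$ on $[0,U]$, define
$$\Psi(\psi)=E\sup_{0\le u\le U}[A_i(U)-A_i(U-u)-\psi(u)].$$
This functional is convex and 1-Lipschitz in the uniform norm.

Let $\psi_t(u)=\mu_i\int_{t-u}^tF_i(\mathbf s(v))\,dv$. Since $Y_i(t)\le A_i(t-u)+\psi_t(u)$, stationarity gives $E[Q_i(t)]\ge\Psi(\psi_t)$ for $t\ge U$. The average of $\psi_t$ over $t\in[U,T]$ converges uniformly to $u\mapsto\mu_im(F_i)u$. By Jensen's inequality, along the chosen horizons,
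$$\liminf\frac1T\int_0^TE[Q_i(t)]\,dt\ge E\big[W_i(U;\mu_im(F_i))\big].$$

The same argument applies with $\beta_iG$ in place of $\mu_iF_i$. So the bound holds with the rate $R_i=\min\{\mu_im(F_i),\beta_im(G)\}$, and $R\in\mathcal R$. Let $U\to\infty$ and sum over $i$ with weights $q_i$. ∎

### B. Proof of Proposition 2

As in lower bounds for polling systems [21], we count the trips that spare capacity can pay for. Consider a policy with $D<\infty$. Since $Q_i$ grows at rate at most $\sigma_i$, we have $\int_0^TQ_i\ge Q_i(T)^2/(2\sigma_i)$. Hence $Y_i(T)=\sigma_iT-o(T)$.

A *trip* is an interval in which an agent goes from a target range to the base range and is in no range in between. Let $t_1\le t_2\le\cdots$ be the starting times of all trips, and put $t_0=0$. Each trip lasts at least $g$. Between two trips, an agent must return, which takes at least another $g$ outside all ranges.

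Sum the agents' occupation measures on $[0,T]$ and restrict the sum to the ranges. The result satisfies the one-agent constraints with $R=Y(T)$, so its mass is at least $\rho_1T-o(T)$. Counting the time spent outside all ranges up to $t_\nu+g$ gives
$$(2\nu-N)g\le(N-\rho_1)t_\nu+o(t_\nu). \tag{10}$$

Data delivered before $t_k+g$ were carried on trips that started before $t_k$. Thus $Y_i(t_k+g)\le\sigma_it_{k-1}$. Also, $Y_i$ grows at rate at most $N\beta_i$. It therefore reaches a level $y\in(\sigma_it_{k-1},\sigma_it_k]$ no earlier than
$$t_k+g+\frac{y-\sigma_it_{k-1}}{N\beta_i}.$$

All data generated by time $t_\nu$ are delivered by some time $T_\nu=t_\nu+o(t_\nu)$. We subtract the generation time $y/\sigma_i$, integrate over $y$ and sum over $i$. This gives
$$\frac{1}{\sum_i\sigma_i}\int_0^{T_\nu}\sum_iQ_i\ \ge\ gt_\nu+\frac{1+b/N}{2}\sum_{k=1}^\nu(t_k-t_{k-1})^2 .$$
The last sum is at least $t_\nu^2/\nu$. Divide by $T_\nu$ and apply (10). ∎

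## Appendix IV. Proof of Proposition 3

We need a form of Alexander's inequality [22].

**Lemma 3.** *Let real weights $\nu_a$ on a $\sqrt n\times\sqrt n$ grid sum to zero. Some half-plane $B$ satisfies $\nu(B)\le-cn^{-1/4}(\sum_a\nu_a^2)^{1/2}$.*

*Proof:* Scale the grid points $z_a$ to unit spacing. We have $\nu(B)^2=-\nu(B)\nu(B^c)$. Integrating over boundary lines, Crofton's formula gives
$$\int\nu(B)^2\,dB=-c\sum_{a,a'}\nu_a\nu_{a'}|z_a-z_{a'}|=c'\int_{\mathbb R^2}\frac{|\hat\nu(\xi)|^2}{|\xi|^3}\,d\xi .$$
By Parseval's identity on $[-\pi,\pi]^2$, this is at least $c''\sum_a\nu_a^2$. The lines meeting the convex hull of the grid have measure $O(\sqrt n)$. Take a half-plane maximizing $|\nu(B)|$, or its complement. ∎

*The instance.* Let $k$ be large and $n=k^{10}$. Number the agents $0,\dots,5$ and work in $[-3,3]^2$.

Agent 0 has $n$ *sites* $z_a$, forming a square grid at the origin. Shrink the grid until its diameter is below $k^{-2}/8$ and each of its half-plane subsets is strictly cut out by a unit disc. Each agent $j\ge1$ has the sites $(1+h/k^2,0)$, for $h=1,\dots,k^2$. An agent is *at* a site if it is within a sufficiently small distance $r$ of it.

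Fix a bijection $a\mapsto(h_1(a),\dots,h_5(a))$ onto $\{1,\dots,k^2\}^5$. Let $\mathbf c_a$ be the configuration with agent 0 on $z_a$ and each agent $j\ge1$ on its site $h_j(a)$.

We describe the targets by indicator profiles. The argument uses these only as upper bounds that are attained on the sites, so steep continuous profiles may be substituted. Each target also receives a nonnegative price. Put $\lambda=1/(100n)$ and $\lambda'=\lambda/(2k^2)$.

1. Each site has a target of radius $r$, served only by its own agent. The price is $1+\lambda'\sum_jh_j(a)$ for $z_a$. It is $1-\lambda\,\#\{a:h_j(a)>h\}-\lambda'h$ for site $h$ of agent $j$.
2. Each pair $(a,j)$ with $j\ge1$ has a target at $z_a$ with price $\lambda$. It is served only by agent 0, with radius $r$, and by agent $j$, with radius $1+(h_j(a)-\frac12)/k^2$.
3. Each nonempty half-plane subset $B$ of the grid has a target with price 0, served only by agent 0. Its range contains the neighborhoods of the sites in $B$ and misses those of the other grid sites.

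Suppose that all agents are at sites, with indices $(a,h_1,\dots,h_5)$. The total price of the targets that can be served is
$$6+\sum_{j=1}^5\Big(\lambda\mathbf 1[h_j\ge h_j(a)]-\lambda'(h_j-h_j(a))\Big).$$
This equals $v=6+5\lambda<7$ at each $\mathbf c_a$, and is at most $v-\lambda'$ for all other choices of sites. If some agent is at no site, the total price is at most $v-\frac12$.

Let each demand be $1-\epsilon$ times that target's mean service rate over the $n$ configurations $\mathbf c_a$. The prices certify that $\rho=1-\epsilon$.

*The lower bound.* We may assume that the queues are bounded. Then the shortfall of the total price below $v$ has long-run mean at most $\epsilon v$. Hence some window of length $T=n/(100k^2\epsilon)$ has integrated shortfall at most $0.07\,n/k^2$.

To pass between two different configurations $\mathbf c_a$, some agent must be away from its sites for time at least $k^{-2}/2$. Each passage thus contributes at least $k^{-2}/4$ to the shortfall, and the window visits at most $n/2$ of these configurations. The time spent at none of them is at most $T'=n/(k^2\lambda')$, which does not depend on $\epsilon$.

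Let $t_a$ be the time spent at $\mathbf c_a$ in the window, and let $\bar t\ge(T-T')/n$ be the mean of the $t_a$. The weights $\nu_a=t_a-\bar t$ satisfy $\sum_a\nu_a^2\ge n\bar t^{\,2}/2$. By Lemma 3, some $B$ has $\nu(B)\le-cn^{1/4}\bar t$.

During the window, the target of $B$ generates at least $|B|\bar t-\epsilon T$ units of data. At most $\sum_{a\in B}t_a+T'$ units are collected from it. Its queue therefore reaches at least
$$cn^{1/4}\bar t-\epsilon T-T'\ge\frac{c\sqrt k}{\epsilon}-O_k(1).$$
Choose $k$ with $c\sqrt k>2K$, and then choose $\epsilon$ small. ∎

## References

[1] Y. Khazaeni and C. G. Cassandras, "An optimal control approach for the data harvesting problem," arXiv:1503.06133, 2015.

[2] Y. Khazaeni and C. G. Cassandras, "Event-driven trajectory optimization for data harvesting in multi-agent systems," arXiv:1608.06336, 2016.

[3] J. Le Ny, M. A. Dahleh, E. Feron, and E. Frazzoli, "Continuous path planning for a data harvesting mobile server," *Proc. IEEE CDC*, 2008.

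[4] S. L. Smith, M. Schwager, and D. Rus, "Persistent robotic tasks: Monitoring and sweeping in changing environments," *IEEE Trans. Robotics*, vol. 28, 2012.

[5] G. D. Çelik and E. Modiano, "Dynamic vehicle routing for data gathering in wireless networks," arXiv:1008.4629, 2010.

[6] G. P. Cachon, B. Cetin, and S. H. Yu, "Service location flexibility in dynamic vehicle routing," arXiv:2611.31596, 2026.

[7] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: The single-node case," *IEEE/ACM Trans. Networking*, vol. 1, 1993.

[8] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[9] S. Grepstad and G. Larcher, "Sets of bounded remainder for the continuous irrational rotation on $[0,1)^2$," arXiv:1603.00207, 2016.

[10] M. Drmota, "Irregularities of continuous distributions," *Ann. Inst. Fourier*, vol. 39, 1989.

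[11] N. Chauffert, P. Ciuciu, J. Kahn, and P. Weiss, "A projection algorithm on measures sets," arXiv:1509.00229, 2015.

[12] M. Ehler, M. Gräf, S. Neumayer, and G. Steidl, "Curve based approximation of measures on manifolds by discrepancy minimization," arXiv:1910.06124, 2019.

[13] L. K. Platzman and J. J. Bartholdi, "Spacefilling curves and the planar travelling salesman problem," *J. ACM*, vol. 36, 1989.

[14] J. Matoušek, *Geometric Discrepancy*. Springer, 1999.

[15] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension," *Discrete Comput. Geom.*, vol. 4, 1989.

[16] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Math. Res. Not.*, 2020.

[17] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Structures Algorithms*, vol. 12, 1998.

[18] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," arXiv:1708.01079, 2017.

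[19] A. Hajnal and E. Szemerédi, "Proof of a conjecture of P. Erdős," in *Combinatorial Theory and Its Applications II*. North-Holland, 1970.

[20] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, 1995.

[21] D. Bertsimas and H. Xu, "Optimization of polling systems and dynamic vehicle routing problems on networks," MIT working paper, 1993.

[22] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica*, vol. 10, 1990.
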